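# Dimensionality Reduction into Normed Spaces for Euclidean Distance with Dynamic Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A weight vector $w$ equips $\mathbb R^d$ with the norm $\|x\|_w=(\sum_i w_i^2x_i^2)^{1/2}$. Linear sketches can estimate this norm even when $w$ is revealed after sketching. However, the known estimators are indefinite quadratic forms or medians, whereas the Johnson–Lindenstrauss (JL) lemma produces a Euclidean space. We ask whether the reduced space can be a normed space, and how close to Euclidean it can be.

We answer both questions for weights in $[1,\zeta]$ and any fixed distortion $1<\kappa<\zeta$. With failure probability $\delta$, the optimal dimension is $\min\{1/\delta,\sqrt{d\ln(1/\delta)},d\}$ up to powers of $\ln d$, and we obtain the corresponding bound for subspaces. In dimension $k$, the smallest possible Banach–Mazur distance from Euclidean space is asymptotically $\Gamma\sqrt{\ln d/\ln k}$, for an explicit constant $\Gamma=\Gamma(\zeta,\kappa)$.

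## 1 Introduction

Given weights $w\in\mathbb R_+^d$, the *weighted Euclidean distance* between $x$ and $x'$ is $\|x-x'\|_w$, where $\|x\|_w=\|w\odot x\|_2$ and $\odot$ is the entrywise product. The weights are *dynamic* if the vectors must be compressed before $w$ is known.

Moretti, Pellizzoni and Silvestri (2025) studied linear dimensionality reduction in this setting. They map $x$ into $\mathbb C^k$ and estimate $\|x\|_w^2$ by a quadratic form $\rho(\cdot,w)$. When the weights lie within a constant factor of each other, their general bound for constant relative error is linear in $d$. For near-uniform vectors, they improve it to $O\big(\sqrt{d\ln(1/\delta)}+d^{1/3}\ln^{4/3}(1/\delta)\big)$.

The JL lemma (Johnson & Lindenstrauss, 1984) gives more than an estimator. Its reduced distances satisfy the triangle inequality, and regression problems remain convex after the reduction. The form $\rho$ loses these properties, since $\rho(\mathrm iy,w)=-\rho(y,w)$. This paper determines how much of this geometry can be kept.

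Throughout, we fix a *weight range* $\zeta$ and a *distortion* $\kappa$ with $1<\kappa<\zeta$. (If $\kappa>\zeta$, one can ignore the weights.) A *normed reduction* of dimension $k$ consists of a random matrix $A\in\mathbb R^{k\times d}$ and, for each $w\in[1,\zeta]^d$, a norm $N_w$ on $\mathbb R^k$. The norms may depend on the random choices, but not on the data. The reduction is *$(r,\delta)$-accurate* if, for every $w$ and every subspace $V$ of dimension at most $r$, with probability at least $1-\delta$,
$$\|x\|_w/\kappa\le N_w(Ax)\le\|x\|_w\qquad\text{for all }x\in V.$$
The case $r=1$ is the usual guarantee for one vector. Complex maps are included by identifying $\mathbb C^k$ with $\mathbb R^{2k}$.

### 1.1 Our results

We first determine the optimal dimension. Implicit constants may depend on $\zeta$ and $\kappa$.

**Theorem 1.1.** *Let $d\ge3$, $1\le r\le d$, $0<\delta\le1/2$, and*
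$$K=\min\Big\{\frac r\delta,\ r+\sqrt{d\ln(1/\delta)},\ d\Big\}.$$
*There is an $(r,\delta)$-accurate normed reduction of dimension $O(K\ln^3d)$. Every such reduction has dimension $\Omega(K/\ln^2d)$.*

For one vector and constant $\delta$, the dimension is polylogarithmic. For every $\delta$, the bound of Moretti et al. for near-uniform vectors is attained, up to logarithms, for all vectors and by a norm. Among norms, the term $\sqrt{d\ln(1/\delta)}$ is optimal up to logarithms when $e^{-d}\le\delta\le1/d$. For a set of $n\le d$ points, the $\ln n$ of the JL lemma becomes $\min\{n,\sqrt d\}$ (Corollary 5.2).

Next, we measure how far the reduced space must be from Euclidean. The *Banach–Mazur distance* $D(N)$ is the least $D$ such that $|y|/D\le N(y)\le|y|$ for some inner product norm $|\cdot|$. The *cotype 2 constant* $C_2(N)$, recalled in Section 2, is at most $D(N)$. Let
$$\Gamma=\frac{\sqrt{\zeta^2-1}\,\big(\sqrt{\zeta^2-1}-\sqrt{\kappa^2-1}\big)}{\zeta\kappa}.$$

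**Theorem 1.2.** *For every $\nu>0$ there is $C=C(\nu,\zeta,\kappa)$ such that the following holds whenever $(\ln d)^C\le k\le d^{1/C}$ and $C/\ln d\le\delta\le1/C$.*

*(a) There is a $(1,\delta)$-accurate normed reduction of dimension $k$ all of whose norms satisfy*
$$D(N_w)\le(\Gamma+\nu)\sqrt{\ln d/\ln k}.$$

*(b) For every $(1,\delta)$-accurate normed reduction of dimension $k$, there is a weight vector $w$ such that, with probability at least $1/3$,*
$$D(N_w)\ge C_2(N_w)\ge(\Gamma-\nu)\sqrt{\ln d/\ln k}.$$

In this range, the dimension needed to stay within distance $D$ of Euclidean space is therefore $d^{(\Gamma^2+o(1))/D^2}$. The constant $\Gamma$ tends to $\zeta-1/\zeta$ as $\kappa\to1$ and to $0$ as $\kappa\to\zeta$.

Both constructions apply an Orlicz norm to randomly scaled coordinates. Both lower bounds follow from one structural fact (Lemma 5.1): in any large set of columns of $A$, some $O(k\ln k)$ columns must carry a constant fraction of the norm.

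### 1.2 Related work

Kaski et al. (2025) give a multilinear JL transform that covers weighted norms. Braverman et al. (2018) approximate the Euclidean norm of $x$ on a query subset, with additive error $\varepsilon\|x\|_2$, in polylogarithmic space. Grouping similar weights and taking medians turns their sketch into an estimator of $\|x\|_w$ of size $\ln(1/\delta)\operatorname{polylog}d$. We therefore do not claim small dimension for unrestricted estimators as new. Theorem 1.1 shows that norms match such estimators, up to logarithms, at constant $\delta$, and need exponentially more dimensions at $\delta=1/d$.

Munteanu & Omlor (2024) obtain convex regression problems by extracting a row sample from a linear sketch. Their extraction depends on the data, so it does not define a norm on the sketch space in advance.

The gap between medians and norms is familiar for $\ell_1$ (Indyk, 2006; Brinkman & Charikar, 2005). The closest results of this kind are those of Li et al. (2021). For oblivious maps into $\ell_1$, they study the dependence on $\delta$ and prove a distortion trade-off of order $\ln d/\ln k$ for entrywise matrix norms. There the target norm is fixed, whereas our lower bounds allow every norm, chosen after the weights.

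We borrow several techniques. The random scaling is a stratified version of precision sampling (Andoni et al., 2011). Andoni (2017) combined such a scaling with an $\ell_\infty$ estimator, and Andoni et al. (2018) used random scalings to sketch Orlicz norms. The $\ell_1$ penalty and block decomposition in Section 4.1 come from compressed sensing (Candès et al., 2006). Separating the few large columns of a sketching matrix appears in the lower bound of Andoni et al. (2013).

### 1.3 Outline of the paper

Section 2 collects standard tools, two of which are proved in the appendix. Section 3 analyzes the random scaling. Section 4 constructs the reductions, and Section 5 proves the lower bounds.

## 2 Preliminaries

### 2.1 Basic concepts

We write $\sigma_i$ for independent uniform signs and $\mathcal S_s$ for the set of vectors with at most $s$ nonzero entries. The Euclidean norm of the $s$ entries of $z$ that are largest in magnitude is
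$$\|z\|_{(s)}=\max\{\langle u,z\rangle:u\in\mathcal S_s,\ \|u\|_2\le1\}.$$

The constant $C_2(N)$ is the least $C$ such that $\sum_jN(y_j)^2\le C^2\,\mathbb E N(\sum_j\sigma_jy_j)^2$ for all finite families $(y_j)$. For inner product norms equality holds with $C=1$, and so $C_2(N)\le D(N)$.

### 2.2 Johnson–Lindenstrauss (JL) lemma

A *Gaussian matrix* with $k$ rows has independent $\mathcal N(0,1/k)$ entries.

**Lemma 2.1.** *Let $Z\subseteq\mathbb R^{d'}$ be a subspace of dimension at most $r$, let $s\ge0$, and let $0<\eta,\delta\le1/2$. Let $G$ be a Gaussian matrix with at least $C_0\eta^{-2}(r+s\ln(2d')+\ln(1/\delta))$ rows, where $C_0$ is a universal constant. With probability at least $1-\delta/8$, for all $z\in Z+\mathcal S_s$ and all $y$,*
$$\big|\|Gz\|_2^2-\|z\|_2^2\big|\le\eta\|z\|_2^2,\qquad\|G^\top Gz-z\|_{(s)}\le\eta\|z\|_2,\qquad\|G^\top y\|_{(s)}\le\sqrt{1+\eta}\,\|y\|_2.$$

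### 2.3 Concentration inequalities

Part (a) below combines symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Part (b) is the functional Hoeffding inequality (Wainwright, 2019, Theorem 3.26).

**Theorem 2.2.** *Let $\psi_1,\dots,\psi_d$ be independent random functions on $\mathbb R$ with $\psi_i(0)=0$, where $\psi_i$ is $\Lambda_i$-Lipschitz for a bounded random variable $\Lambda_i$. For a compact set $\mathcal X\subset\mathbb R^d$, let $Y=\sup_{x\in\mathcal X}|\sum_i(\psi_i(x_i)-\mathbb E\psi_i(x_i))|$.*

*(a) $\mathbb EY^2\le16\,\mathbb E\sup_{x\in\mathcal X}|\sum_i\sigma_i\Lambda_ix_i|^2$.*

*(b) Suppose that $\psi_i(x_i)$ lies in a deterministic interval of length $l_i(x)$, with $\sum_il_i(x)^2\le l^2$ for all $x\in\mathcal X$. Then $\Pr[Y\ge\mathbb EY+t]\le e^{-t^2/(4l^2)}$ for $t>0$.*

**Theorem 2.3** (Tropp, 2012). *Let $M_i$ be fixed symmetric $k\times k$ matrices with $\lambda_{\max}(\sum_iM_i^2)\le v$. Then $\Pr[\lambda_{\max}(\sum_i\sigma_iM_i)\ge t]\le ke^{-t^2/(2v)}$ for $t>0$.*

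### 2.4 Gaussian averages

Fix a norm $N$. For a positive semidefinite matrix $P$, let $Y_P\sim\mathcal N(0,P)$ and $\ell(P)=(\mathbb EN(Y_P)^2)^{1/2}$. Then $\ell(t^2P)=|t|\,\ell(P)$.

**Lemma 2.4.**

*(a) If $P\preceq Q$, then $\ell(P)\le\ell(Q)$.*

*(b) For $0\le\omega\le1$, we have $\ell(P+Q)\le\ell(P+\omega^2Q)+(1-\omega)\ell(Q)$. In particular, $\ell$ is subadditive.*

*(c) $\sum_j\ell(P_j)^2\le C_2(N)^2\,\ell(\sum_jP_j)^2$.*

*(d) If $0<\gamma<1/3$ and $\Pr[t_1\le N(Y_P)^2\le t_2]\ge1-\gamma^2$, then $(1-\gamma^2)t_1\le\ell(P)^2\le t_2/(1-3\gamma)$.*

## 3 Concentration of randomly scaled vectors

Fix an integer $m\ge1$ and a real $T\ge1$. Let $U_1,\dots,U_d$ be independent and uniform on $(0,1)$. Define $\Xi:\mathbb R^d\to\mathbb R^{dm}$ by
$$(\Xi x)_{ij}=\xi_{ij}x_i,\qquad\xi_{ij}=\min\{T,(j-1+U_i)^{-1/2}\},\qquad1\le j\le m.$$
For $z\in\mathbb R^{dm}$, write $(w\odot z)_{ij}=w_iz_{ij}$. Then $w\odot\Xi x=\Xi(w\odot x)$, so weights can be applied after the scaling.

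Let $a=m^{-1/2}$, fix $b\ge ea$, and put $\beta=2\ln(b/a)\ge2$ and $s=\lceil\beta m\rceil$. Define
$$\Psi(t)=\frac2\beta\int_a^b(|t|-\theta)_+\,d\theta,\qquad\|z\|_\Psi=\inf\Big\{t>0:\sum_{i,j}\Psi(z_{ij}/t)\le1\Big\}.$$
Since $\Psi$ is even, convex and unbounded, with $\Psi(0)=0$, this is a norm. It is nondecreasing in each $|z_{ij}|$.

**Lemma 3.1.** *For all $z$, we have $\|z\|_\Psi\le b\|z\|_1$ and $\|z\|_\Psi\le\|z\|_{(s)}/\sqrt\beta$.*

*Proof.* The function $\Psi$ is $b$-Lipschitz, which gives the first bound. For the second, suppose $\|z\|_{(s)}\le\sqrt\beta$. Entries outside the largest $s$ have magnitude at most $\sqrt{\beta/s}\le a$, so $\Psi$ vanishes on them. The other entries contribute at most $1$, because $\Psi(t)\le t^2/\beta$. ∎

### 3.1 Results in expectation

Let $\tau=\mathbb E\xi_{i1}^2=1+2\ln T$.

**Lemma 3.2.** *If $\|x\|_2=1$ and $\theta\ge a$, then*
$$\mathbb E\|\Xi x\|_2^2=\tau+\ln m,\qquad\mathbb E\sum_{i,j}(|\xi_{ij}x_i|-\theta)_+\le\frac1\theta,\qquad1-\frac{b\sqrt d}T\le\mathbb E\sum_{i,j}\Psi(\xi_{ij}x_i)\le1.$$

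*Proof.* The first identity follows from $\sum_{j\ge2}\mathbb E\xi_{ij}^2=\int_1^mdu/u$.

For $u\ge a$, the expected number of $j$ with $|\xi_{ij}x_i|>u$ is $x_i^2/u^2$ if $u<T|x_i|$, and $0$ otherwise. Integrating over $u\ge\theta$ gives
$$\mathbb E\sum_j(|\xi_{ij}x_i|-\theta)_+=\big(x_i^2/\theta-|x_i|/T\big)_+.$$
The sum over $i$ lies between $1/\theta-\sqrt d/T$ and $1/\theta$. Integrating over $\theta\in[a,b]$ and multiplying by $2/\beta\le1$ proves the last claim. ∎

### 3.2 Results in high probability

For $0<\delta\le1/2$, let
$$B=\sqrt{\min\{r\tau/\delta,\ r\tau+T^2\ln(1/\delta)\}}.$$

**Lemma 3.3.** *Let $f$ be even, convex and $\Lambda$-Lipschitz, with $f(0)=0$, and let $F(x)=\sum_{i,j}f(\xi_{ij}x_i)$. If $\dim V\le r$, then with probability at least $1-\delta/8$, every unit vector $x\in V$ satisfies $|F(x)-\mathbb EF(x)|\le12\Lambda B$.*

*Proof.* Let $\psi_i(t)=\sum_j\big(f(\xi_{ij}t)-f(t/\sqrt j)\big)$. Then $F(x)-\sum_i\psi_i(x_i)$ is deterministic.

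We have $\xi_{ij}\ge j^{-1/2}$ for all $j$, and $\xi_{ij}\le(j-1)^{-1/2}$ for $j\ge2$. Let $f'$ denote the right derivative. For $t\ge0$, the function $u\mapsto uf'(ut)$ is nonnegative and nondecreasing on $u>0$. Telescoping therefore gives
$$0\le\psi_i'(t)\le\xi_{i1}f'(\xi_{i1}t)\le\Lambda\xi_{i1}.$$
Hence the even function $\psi_i$ is $\Lambda\xi_{i1}$-Lipschitz, and $0\le\psi_i(t)\le\Lambda T|t|$.

Apply Theorem 2.2 to the unit sphere of $V$, and let $\Pi$ be the orthogonal projection onto $V$. Part (a) gives
$$\mathbb EY^2\le16\Lambda^2\,\mathbb E\|\Pi(\sigma_i\xi_{i1})_i\|_2^2\le16\Lambda^2r\tau.$$
By Markov's inequality, $Y\le12\Lambda\sqrt{r\tau/\delta}$ with probability at least $1-\delta/8$. Part (b), with $l=\Lambda T$, gives
$$Y\le4\Lambda\sqrt{r\tau}+2\Lambda T\sqrt{\ln(8/\delta)}$$
with the same probability. Since $\ln(8/\delta)\le4\ln(1/\delta)$, the smaller of these bounds is at most $12\Lambda B$. ∎

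**Corollary 3.4.** *If $\dim V\le r$, then with probability at least $1-\delta/8$, for all $x\in V$,*
$$\big|\|\Xi x\|_\Psi-\|x\|_2\big|\le b\,(\sqrt d/T+12B)\,\|x\|_2.$$

*Proof.* By convexity and $\Psi(0)=0$, the number $\|z\|_\Psi$ lies between $1$ and $\sum_{i,j}\Psi(z_{ij})$. Apply Lemmas 3.2 and 3.3 to unit vectors, with $f=\Psi$. ∎

## 4 Normed dimensionality reduction

By Lemma 3.1, the norm $\|\cdot\|_\Psi$ is controlled by only $s$ entries. This lets us compress $\Xi x$ with a Gaussian matrix.

### 4.1 Proof of the upper bound in Theorem 1.1

If $K=d$, take the identity map. Assume $K<d$, which implies $\ln(1/\delta)\le K$.

**Parameters.** Fix $0<\varepsilon<1/6$ with $(1+34\zeta\varepsilon)/(1-6\varepsilon)\le\kappa$, and set
$$m=\lceil576\,\varepsilon^{-2}K\ln d\rceil,\qquad T^2=\max\{1,d/(\varepsilon^2m)\},\qquad b=ea.$$
Then $\beta=2$, $s=2m$ and $\tau\le2\ln d$. If $K=r/\delta$, then $B^2\le2K\ln d$. Otherwise $d\ln(1/\delta)\le K^2$, so $T^2\ln(1/\delta)\le2K$ and $B^2\le4K\ln d$. In both cases,
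$$12B\le\varepsilon\sqrt m,\qquad\sqrt d/T\le\varepsilon\sqrt m.\tag{1}$$

Let $\lambda=\tau+\ln m+2$ and $\eta=\varepsilon/\sqrt{2\lambda}$. Let $G$ be a Gaussian matrix, independent of $\Xi$, with the number of rows required by Lemma 2.1 for $d'=dm$. This number is $O(K\ln^3d)$.

**The reduction.** Put $A=G\Xi$ and $M(z)=\|w\odot z\|_\Psi$. Define
$$N^0(y)=M(G^\top y)+2\zeta\eta\|y\|_2,\qquad N(y)=\min_{u\in\mathbb R^{dm}}\Big\{N^0(y-Gu)+\frac{8\zeta}{\sqrt s}\|u\|_1\Big\}.$$
Both are norms. The variable $u$ absorbs the largest entries of $\Xi x$, which would otherwise create too much noise.

Fix $w$ and $V$. We assume four events, each of which fails with probability at most $\delta/8$. The first is Corollary 3.4 for the subspace $w\odot V$. By (1), it gives
$$\big|M(\Xi x)-\|x\|_w\big|\le6\varepsilon\|x\|_w\qquad(x\in V).\tag{2}$$

The second is Lemma 2.1 for $Z=\Xi V$, conditionally on $\Xi$. Lemma 3.1 gives $M(z)\le\zeta\|z\|_{(s)}$ and $M(z)\le4\zeta\|z\|_1/\sqrt s$. For $z\in Z+\mathcal S_s$, we thus have $|M(G^\top Gz)-M(z)|\le\zeta\eta\|z\|_2$ and $\|z\|_2/2\le\|Gz\|_2\le2\|z\|_2$. Hence
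$$M(z)\le N^0(Gz)\le M(z)+5\zeta\eta\|z\|_2\qquad(z\in Z+\mathcal S_s).\tag{3}$$
In particular, $N^0(Gu)\le4\zeta\|u\|_2$ for $u\in\mathcal S_s$.

**Lower estimate.** Let $z\in Z$ and $u\in\mathbb R^{dm}$. Split $u=u_0+u_1+\cdots$ into blocks of $s$ entries, in decreasing order of magnitude. Since $\|u_j\|_2\le\|u_{j-1}\|_1/\sqrt s$, we have $\sum_{j\ge1}\|u_j\|_2\le\|u\|_1/\sqrt s$. By (3) and the triangle inequality,
$$N^0(Gz-Gu)\ge M(z-u_0)-\frac{4\zeta}{\sqrt s}\|u\|_1\ge M(z)-\frac{8\zeta}{\sqrt s}\|u\|_1.$$
Therefore $N(Gz)\ge M(z)$.

**Upper estimate.** Let $\theta=a/\varepsilon$. The last two events are Lemma 3.3 on $V$ for the functions
$$f_1(t)=(|t|-\theta)_+,\qquad f_2(t)=t^2-(|t|-\theta)_+^2.$$
These are convex, with Lipschitz constants $1$ and $2\theta$. For a unit vector $x\in V$ and $z=\Xi x$, Lemma 3.2 and (1) give
$$\sum f_1(z_{ij})\le2\varepsilon\sqrt m,\qquad\sum f_2(z_{ij})\le\lambda.$$

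Let $u$ consist of the entries of $z$ of magnitude above $2\theta$. The first bound shows that $\|u\|_1\le4\varepsilon\sqrt m$ and that $u$ has at most $2\varepsilon^2m\le s$ nonzero entries. The second gives $\|z-u\|_2^2\le2\lambda$, because $f_2(t)\ge t^2/2$ for $|t|\le2\theta$. By (3) and the monotonicity of $M$,
$$N(Gz)\le M(z-u)+5\zeta\eta\sqrt{2\lambda}+\frac{32\zeta\varepsilon}{\sqrt2}\le M(z)+28\zeta\varepsilon.$$

Combining the two estimates with (2) and $\|x\|_2\le\|x\|_w$, we obtain
$$(1-6\varepsilon)\|x\|_w\le N(Ax)\le(1+34\zeta\varepsilon)\|x\|_w\qquad(x\in V).$$
The norm $N_w=N/(1+34\zeta\varepsilon)$ has the required accuracy. ∎

### 4.2 Proof of Theorem 1.2(a)

Let $\alpha=\arccos(1/\zeta)-\arccos(1/\kappa)$. The subtraction formulas for sine and cosine give
$$\Gamma=\sqrt{\zeta^2-1}\,\sin\alpha,\qquad\zeta/\kappa=\cos\alpha+\Gamma.\tag{4}$$
Choose $\kappa'\in(1,\kappa)$ whose corresponding quantities $\alpha',\Gamma'$ satisfy $\Gamma'\le\Gamma+\nu/2$. Next choose $\varepsilon$ small, and finally $C$ large. The hypotheses force $\ln d\ge C^2$, so $d$ is large as well.

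**Separating the unweighted norm.** Let $v_i=\sqrt{w_i^2-1}$. For $p,q\ge0$, let
$$\Phi(p,q)=\max_{0\le\phi\le\alpha'}(p\cos\phi+q\sin\phi).$$
This function is sublinear, and it is nondecreasing and $1$-Lipschitz in each variable. The planar vector $(\|x\|_2,\|x\|_v)$ has length $\|x\|_w$ and angle at most $\arccos(1/\zeta)$. Its angle is thus within $\arccos(1/\kappa')$ of the interval $[0,\alpha']$, and so
$$\|x\|_w/\kappa'\le\Phi(\|x\|_2,\|x\|_v)\le\|x\|_w.\tag{5}$$

**The reduction.** Set
$$T=\sqrt d,\qquad m=\lfloor k/\ln^4d\rfloor,\qquad b=\frac\varepsilon{18\ln d},\qquad\eta=\frac\varepsilon{\sqrt{\ln d}}.$$
Since $k\ge(\ln d)^C$, the quantity $\beta=\ln(b^2m)$ satisfies $2\le(1-\varepsilon)\ln k\le\beta\le\ln k$. With $r=1$ we have $B\le\sqrt2\ln d$, so the relative error in Corollary 3.4 is at most $\varepsilon$.

Let $Ax=(G_1x,G\Xi x)$, where $G_1$ and $G$ are independent Gaussian matrices with $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ rows. Lemma 2.1 applies to $G$ with parameters $s,\eta$, because it requires $O(\varepsilon^{-2}m\ln^3d)\le k/2$ rows. It also applies to $G_1$ with sparsity $0$ and accuracy $\varepsilon$.

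For $y=(y_1,y_2)$, define a seminorm and an inner product norm by
$$N^1(y)=\Phi\big(\|y_1\|_2,\|v\odot G^\top y_2\|_\Psi\big),\qquad|y|^2=\Big(1+\frac1\varepsilon\Big)\|y_1\|_2^2+\frac{(1+\varepsilon)^2\Gamma'^2}\beta\|y_2\|_2^2.$$
Put $D_0=(\Gamma+\nu)\sqrt{\ln d/\ln k}\ge1$ and
$$N(y)=\max\{N^1(y),\,|y|/D_0\}.$$
The third inequality of Lemma 2.1 concerns $G$ alone. If it fails, we take $N=\|\cdot\|_2$ instead. If it holds, then Lemma 3.1 and $\Phi(p,q)\le p+q\sin\alpha'$ give
$$N^1(y)\le\|y_1\|_2+\Gamma'\sqrt{(1+\varepsilon)/\beta}\,\|y_2\|_2\le|y|.$$
In either case $D(N)\le D_0$.

**Accuracy.** Fix $w$ and a unit vector $x$. We first bound $\|\Xi x\|_2$. The variables $Y_i=\xi_{i1}^2x_i^2$ satisfy $\Pr[Y_i>t]\le x_i^2/t$. They are therefore all at most $\ln d$, except with probability $1/\ln d$. The same tail bound shows that $\sum_i\min\{Y_i,\ln d\}$ has variance at most $2\ln d$, and its mean is at most $1+\ln d$. Also, $\sum_{j\ge2}\xi_{ij}^2\le1+\ln m$ always holds. By Chebyshev's inequality,
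$$\|\Xi x\|_2^2\le2+\ln m+(1+\varepsilon/2)\ln d\le(1+\varepsilon)\ln d,$$
except with probability $9/(\varepsilon^2\ln d)\le\delta/8$.

Assume this bound, Corollary 3.4 for $v\odot x$, and Lemma 2.1 for the pairs $(G_1,x)$ and $(G,\Xi x)$. Together they hold with probability at least $1-\delta/2$. Then $\big|\|G_1x\|_2-1\big|\le\varepsilon$, and
$$\big|\|v\odot G^\top G\Xi x\|_\Psi-\|x\|_v\big|\le\varepsilon\|x\|_v+\zeta\eta\|\Xi x\|_2/\sqrt\beta\le2\zeta\varepsilon.$$
Moreover, for small $\varepsilon$ and large $C\le\ln d/\ln k$,
$$|Ax|^2\le\frac{(1+\varepsilon)^2}\varepsilon+\frac{(1+\varepsilon)^4}{1-\varepsilon}\,\Gamma'^2\,\frac{\ln d}{\ln k}\le D_0^2.$$
Using (5) and $\|x\|_w\ge1$, we conclude that
$$(1/\kappa'-3\zeta\varepsilon)\|x\|_w\le N(Ax)\le(1+3\zeta\varepsilon)\|x\|_w.$$
For small $\varepsilon$, the norm $N_w=N/(1+3\zeta\varepsilon)$ has distortion at most $\kappa$. Rescaling does not change $D(N)$. ∎

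## 5 Lower bounds

Fix a normed reduction of dimension $k$. Independently of it, choose a uniformly random subset $S\subseteq[d]$. Set $w_i=\zeta$ on $S$ and $w_i=1$ elsewhere. We write $N=N_w$, and $\ell$ refers to this norm. Let $A_i$ be the columns of $A$, and let $\Sigma_I=\sum_{i\in I}A_iA_i^\top$.

### 5.1 Heavy columns

Columns of small leverage produce almost the same covariance inside and outside $S$. A norm can therefore distinguish the two weights only through the few remaining columns. The next lemma quantifies this with the sharp constant.

**Lemma 5.1.** *For every $0<\varepsilon\le1/10$ there are $\delta_0,C_1>0$, depending only on $\varepsilon,\zeta,\kappa$, with the following property. Suppose the reduction is $(1,\delta_0)$-accurate, and let $h=\lceil C_1k\ln(2k)\rceil$. Every fixed $I\subseteq[d]$ with $|I|\ge h$ has a subset $H=H(I)$, determined by $A$ and of size at most $h$, such that with probability at least $1-\varepsilon$,*
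$$\ell(\Sigma_{H\cap S})\ge(1-\varepsilon)\,\Gamma\sqrt{|I|/2},\tag{6}$$
$$\ell(\Sigma_{(I\setminus H)\cap S})\le(1+\varepsilon)\sqrt{|I|/2}.\tag{7}$$

*Proof.* We choose $\gamma>0$ small, and then $\delta_0$ small and $C_1$ large. Write $P=\Sigma_{I\cap S}$, $Q=\Sigma_{I\setminus S}$ and $\bar\ell=\ell/\sqrt{|I|/2}$.

*Comparing covariances.* Let $u_i=(\Sigma_I^+)^{1/2}A_i$ for $i\in I$, where $+$ denotes the pseudoinverse. Then $\sum_{i\in I}u_iu_i^\top$ is an orthogonal projection, so $\sum_{i\in I}\|u_i\|_2^2\le k$. The set
$$H=\{i\in I:\|u_i\|_2^2>k/h\}$$
thus has size at most $h$. For $J=I\setminus H$, we have $\lambda_{\max}\big(\sum_{i\in J}(u_iu_i^\top)^2\big)\le k/h$.

Condition on $A$ and apply Theorem 2.3 with $t=\gamma^2$, taking $\sigma_i=1$ exactly when $i\in S$. Multiplying on both sides by $\Sigma_I^{1/2}$ gives
$$\Sigma_{J\cap S}\preceq\Sigma_{J\setminus S}+\gamma^2\Sigma_I\preceq Q+\gamma^2(P+Q),\tag{8}$$
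except with probability $ke^{-\gamma^4h/(2k)}\le\varepsilon/2$.

*Using accuracy.* Fix $p\in[0,1]$, and let $g_i$ be independent standard Gaussians. Set $x_i=\sqrt p\,g_i$ on $I\cap S$, $x_i=\sqrt{1-p}\,g_i$ on $I\setminus S$, and $x_i=0$ outside $I$.

The quantity $\|x\|_w^2$ is a sum of $|I|$ independent variables, each with mean $\mu=(\zeta^2p+1-p)/2$ and variance at most $5\mu^2$. The pair $(x,w)$ is independent of the reduction. Accuracy and Chebyshev's inequality therefore give
$$(1-\gamma)\mu|I|/\kappa^2\le N(Ax)^2\le(1+\gamma)\mu|I|,$$
except with probability $\delta_0+5/(\gamma^2h)\le\varepsilon\gamma^2/6$.

Condition on the reduction and on $S$, so that $Ax\sim\mathcal N(0,pP+(1-p)Q)$. By Markov's inequality, the conditional failure probability is at most $\gamma^2$, except on an event of probability $\varepsilon/6$. Outside that event, Lemma 2.4(d) gives
$$\frac{\sqrt{1+(\zeta^2-1)p}}\kappa-O(\gamma)\le\bar\ell\big(pP+(1-p)Q\big)\le\sqrt{1+(\zeta^2-1)p}+O(\gamma).\tag{9}$$

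*Combining the bounds.* With $\alpha$ as in (4), let $\omega=\tan\alpha/\sqrt{\zeta^2-1}\in(0,1)$. With probability at least $1-\varepsilon$, (8) holds and (9) holds for $p\in\{0,\omega^2,1\}$. Then $\bar\ell(P+Q)=O(1)$ by subadditivity. Hence (8) gives $\bar\ell(\Sigma_{J\cap S})\le1+O(\gamma)$, which proves (7).

Inequality (8) also gives
$$\Sigma_{J\cap S}+\omega^2\Sigma_{H\cap S}=\omega^2P+(1-\omega^2)\Sigma_{J\cap S}\preceq\omega^2P+(1-\omega^2)Q+\gamma^2(P+Q).$$
Apply Lemma 2.4(b) to $P=\Sigma_{J\cap S}+\Sigma_{H\cap S}$, and then use (9). This yields
$$\zeta/\kappa\le\sqrt{1+(\zeta^2-1)\omega^2}+(1-\omega)\,\bar\ell(\Sigma_{H\cap S})+O(\gamma).$$
By (4), the left side equals $\cos\alpha+\Gamma$, and the square root equals $1/\cos\alpha=\cos\alpha+\omega\Gamma$. Thus $\bar\ell(\Sigma_{H\cap S})\ge\Gamma-O(\gamma)$, which proves (6). ∎

### 5.2 Proof of Theorem 1.2(b)

Fix a small $\varepsilon$, take $C\ge1/\delta_0$, and let $R=\lceil2h/\varepsilon\rceil$. Let $L$ be the largest integer with $R^{L+1}\le d$. For $1\le j\le L$, fix $\lfloor d/R^j\rfloor$ disjoint subsets of $[d]$ of size $R^j$, called the *blocks of level $j$*. Level $L+1$ consists of the single block $[d]$.

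Apply Lemma 5.1 to every block. Call a block of level $j\le L$ *good* if it satisfies (6) and is disjoint from $H(I')$ for every block $I'$ of higher level. The total size of the good blocks falls short of $Ld$ for three reasons:

- Rounding leaves at most $R^j\le\varepsilon d$ indices uncovered at level $j$.
- The sets $H(I')$ of levels above $j$ contain at most $2hd/R^{j+1}\le\varepsilon d/R^j$ indices. The blocks of level $j$ that meet them have total size at most $\varepsilon d$.
- The blocks of levels $1,\dots,L$ that violate (6) have expected total size at most $\varepsilon Ld$. With probability at least $1/2$, their total size is at most $2\varepsilon Ld$.

Thus, with probability at least $1/2-\varepsilon\ge1/3$, the good blocks have total size at least $(1-4\varepsilon)Ld$ and (7) holds for $I=[d]$.

The sets $H(I)$ of good blocks are pairwise disjoint, and they avoid $H([d])$. Lemma 2.4(a) and (c) therefore give
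$$(1-\varepsilon)^2\Gamma^2(1-4\varepsilon)\frac{Ld}2\le\sum_{I\text{ good}}\ell(\Sigma_{H(I)\cap S})^2\le C_2(N)^2\,\ell(\Sigma_{S\setminus H([d])})^2\le C_2(N)^2(1+\varepsilon)^2\frac d2.$$

Finally, $L\ge\ln d/\ln R-2$ and $\ln R=\ln k+\ln\ln(2k)+O_\varepsilon(1)$. Taking $\varepsilon$ small and then $C$ large gives $C_2(N)\ge(\Gamma-\nu)\sqrt{\ln d/\ln k}$. By averaging over $S$, this holds with probability at least $1/3$ for some fixed $w$. ∎

### 5.3 Proof of the lower bound in Theorem 1.1

The map $A$ must be injective on an $r$-dimensional subspace, so $k\ge r$. This settles the case $\delta>c/\ln d$ for any constant $c>0$.

Take $\varepsilon=1/10$ in Lemma 5.1, and assume $\delta\le\min\{\delta_0,1/48\}/\ln d$. We may assume $k\le d$, so that $h=O(k\ln d)$. We may also assume $h\le d$, since otherwise $k=\Omega(d/\ln d)$. With $H=H([d])$, the lemma gives
$$\ell(\Sigma_H)\ge\Gamma\sqrt d/2\tag{10}$$
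with probability at least $9/10$. We now bound $\ell(\Sigma_H)$ from above by testing sparse vectors.

**Case 1: $\delta>1/(4d+2)$.** For each $t\in\{1,2,4,\dots\}$ with $t\le d$, let $n_t$ count the indices $i$ with $N(A_i)>\zeta\sqrt t$. Draw $r$ independent vectors, each consisting of random signs on a uniformly random support of size $t$. Each has weighted norm at most $\zeta\sqrt t$.

Given the reduction and $S$, some support contains a counted index $i$ with probability at least
$$1-e^{-rtn_t/d}\ge\tfrac12\min\{1,rtn_t/d\}.$$
For every $y$ we have $N(y+A_i)+N(y-A_i)\ge2N(A_i)$. The corresponding vector is therefore overestimated with probability at least $1/2$ over its signs. Accuracy on the span of the $r$ vectors implies
$$\mathbb E\min\{1,rtn_t/d\}\le4\delta.\tag{11}$$

There are at most $3\ln d$ values of $t$. Put $\vartheta=24\delta\ln d\le1/2$. By Markov's inequality applied to the sum over $t$, with probability at least $1/2$,
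$$n_t\le\vartheta d/(rt)\qquad\text{for all }t.\tag{12}$$

Fix an outcome satisfying (10) and (12). For $j\le h$, let $t$ be the least element of $\{1,2,4,\dots\}$ exceeding $\vartheta d/(rj)$. Then $t\le\max\{1,2\vartheta d/(rj)\}\le d$ and $n_t<j$. So the $j$-th largest value of $N(A_i)$ is at most $\zeta\big(1+\sqrt{2\vartheta d/(rj)}\big)$. By subadditivity of $\ell$,
$$\Gamma\sqrt d/2\le\sum_{i\in H}N(A_i)\le\zeta h+2\zeta\sqrt{2\vartheta dh/r}.$$
Consequently,
$$h=\Omega\big(\min\{\sqrt d,\ r/\vartheta\}\big).\tag{13}$$
In this case $\ln(1/\delta)=O(\ln d)$. Together with $k\ge r$, (13) gives $k=\Omega(K/\ln^2d)$.

**Case 2: $\delta\le1/(4d+2)$.** Let
$$q=\min\Big\{h,\ \Big\lfloor\frac{\ln(1/(2\delta))}{\ln(2d+1)}\Big\rfloor\Big\}\ge1.$$
At most $(2d+1)^q\le1/(2\delta)$ vectors $u\in\{0,\pm1\}^d$ have at most $q$ nonzero entries. With probability at least $1/2$, all of them satisfy $N(Au)\le\zeta\sqrt q$. Fix an outcome on which this and (10) hold.

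By convexity, $N(Ax)\le\zeta\sqrt q\,\|x\|_\infty$ for all $x\in\mathcal S_q$. The maximum of $q$ squared standard Gaussians has mean $O(\ln d)$, so $\ell(\Sigma_J)=O(\sqrt{q\ln d})$ whenever $|J|\le q$. Splitting $H$ into at most $2h/q$ such sets and using (10) gives $\sqrt d=O\big(h\sqrt{(\ln d)/q}\big)$.

Either $q=h$ or $q=\Omega(\ln(1/\delta)/\ln d)$. Hence
$$h=\Omega\big(\min\{d,\sqrt{d\ln(1/\delta)}\}/\ln d\big).$$
Together with $k\ge r$, this again gives $k=\Omega(K/\ln^2d)$. ∎

### 5.4 Discussion of results

The same argument settles the classical formulation for finite point sets.

**Corollary 5.2.** *Let $2\le n\le d$, and let $\delta$ be a sufficiently small constant. Require that, for every $w$ and every set of $n$ points, a normed reduction preserve all pairwise distances with distortion $\kappa$, with probability at least $1-\delta$. The optimal dimension is $\min\{n,\sqrt d\}$ up to powers of $\ln d$.*

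*Proof.* For the upper bound, apply Theorem 1.1 either to the span of the points, or to each difference with failure probability $\delta/n^2$.

For the lower bound, we may assume $n>6\ln d$ and, as before, $k,h\le d$. The reduction is $(1,\delta)$-accurate, so (10) applies. Let $r=\lfloor(n-1)/(3\ln d)\rfloor$. Take as points the origin and the test vectors of Case 1 for all values of $t$ at once. Then (11) holds with a maximum over $t$ inside the expectation. Thus (12) holds with $\vartheta=8\delta$ with probability at least $1/2$, and (13) completes the proof. ∎

The proof of Theorem 1.2(b) also rules out several familiar targets. Subspaces of $L_p$ with $1\le p\le2$ have bounded cotype 2 constant. For small constant $\delta$, reductions into these spaces, or into spaces within a constant distortion of them, therefore require dimension $d^{\Omega(1)}$.

## 6 Discussion and Conclusions

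With dynamic weights, the reduced space can be a normed space of polylogarithmic dimension, but two properties of the JL lemma are lost. The dimension grows essentially linearly in $1/\delta$ until it reaches about $\sqrt d$. The distance from Euclidean space grows as $\Gamma\sqrt{\ln d/\ln k}$.

Theorem 1.1 also provides the application to weighted least squares suggested by Moretti et al. Given $X\in\mathbb R^{d\times(r-1)}$ and $y\in\mathbb R^d$, store $AX$ and $Ay$, which have $O((r/\delta)\ln^3d)$ rows. When $w$ arrives, minimize the convex function $u\mapsto N_w(AXu-Ay)$. All residuals lie in one subspace of dimension at most $r$. With probability at least $1-\delta$, the minimizer therefore has weighted residual within a factor $\kappa$ of the optimum.

We have not closed the gap of $\ln^5d$ in Theorem 1.1, nor optimized its dependence on $\kappa$ and $\zeta$. It is also open whether the sharp constant of Theorem 1.2 can be attained by a sparse map.

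## Appendix A Missing proofs

*Proof of Lemma 2.1.* Let $G$ have $k$ rows. On a fixed subspace of dimension at most $r+2s$, its singular values lie within $(\sqrt{r+2s}+t)/\sqrt k$ of $1$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Take a union bound over the at most $(d')^{2s}$ subspaces spanned by $Z$ and $2s$ coordinate vectors. For $C_0$ large, with probability at least $1-\delta/8$,
$$|\langle Gu,Gz\rangle-\langle u,z\rangle|\le\eta\|u\|_2\|z\|_2\qquad(u,z\in Z+\mathcal S_s).$$
Taking $u=z$ proves the first claim. Maximizing over unit vectors $u\in\mathcal S_s$ proves the second. For such $u$, we have $\langle u,G^\top y\rangle\le\|Gu\|_2\|y\|_2\le\sqrt{1+\eta}\,\|y\|_2$, which proves the third. ∎

*Proof of Lemma 2.4.* Take the Gaussian vectors below to be independent.

(a) The vector $Y_Q$ has the law of $Y_P+Y_{Q-P}$. Apply Jensen's inequality conditionally on $Y_P$.

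(b) Apply Minkowski's inequality to $Y_P+Y_Q=(Y_P+\omega Y_Q)+(1-\omega)Y_Q$.

(c) Apply the definition of $C_2(N)$ to the vectors $Y_{P_j}$ and take expectations. By symmetry, $\sum_j\sigma_jY_{P_j}\sim\mathcal N(0,\sum_jP_j)$.

(d) The lower bound is immediate. For the upper bound, let $f(g)=N(P^{1/2}g)$, with $g$ a standard Gaussian vector. The squared Lipschitz constant of $f$ is the supremum of $\mathbb E\langle u,Y_P\rangle^2$ over the dual unit ball of $N$, which is at most $\ell(P)^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}(f^2)\le\mathbb E\|\nabla(f^2)\|_2^2\le4\ell(P)^4$, so $\mathbb Ef^4\le5\ell(P)^4$. By Cauchy–Schwarz, $\ell(P)^2\le t_2+\sqrt5\,\gamma\,\ell(P)^2$, and the claim follows. ∎
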